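\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\erk}{\hfill\ensuremath{\Diamond}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ant}{ant}

\title{A Short Proof of the Markov Property for\\
Equilibrium Systems with Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural equilibrium models describe systems whose variables are generated in
blocks, from errors that may be dependent. \citet{TSS} showed that such a model
is Markovian to its anterial graph whenever its distribution is a compositional
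graphoid. We give a short, self-contained proof by deleting one block at a time.
It uses the elementary rules of conditional independence, and needs neither
maximal graphs, nor inducing paths, nor any earlier Markov property theorem. The
proof also shows that composition can be dropped when every argument of a
structural function is a parent in the graph.
\end{abstract}

\section{Introduction}

Graphical reasoning about a causal model rests on the Markov property, which
turns separations in the graph into conditional independencies. \citet{TSS}
introduced structural equilibrium models, in which undirected edges record
equilibrium relations and bidirected edges record confounding. Their main result,
Theorem~1, is the Markov property for these models. They deduce from it the
Markov properties of their interventional and counterfactual graphs.

Their proof, the only one we know of, builds on three earlier theorems. The first
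completes a chain mixed graph to a Markov equivalent maximal graph by means of
primitive inducing paths \citep{LS}. The second is the equivalence of the
pairwise and global Markov properties for compositional graphoids on maximal
graphs \citep[Theorem~4]{LS}. The third is the Markov property of structural
causal models on ancestral graphs \citep[Theorem~27]{SS}, which in turn rests on
\citet{R03}. It is applied after collapsing the chain components and comparing
the inducing paths of the two graphs.

We use none of these theorems, nor do we reprove them along the way. We enlarge
the two separated sets as far as possible, and find that together with the
conditioning set they fill an anterior set. We then remove the chain components
of this set one at a time. Confounding is handled by one observation: two
independent error vectors remain conditionally independent as the variables that
pass between them are revealed in order.

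The ingredients have precedents. Induction on a terminal node is the classical
route from local to global Markov properties \citep{LDLL,R03}, and our
Lemma~\ref{local} is a block version of the ordered local property of
\citet{R03}; see \citet{Zhao} for a recent account of models on graphs without
undirected edges. For such graphs, separation is described by partitions of an
ancestral set in \citet{Koster} and \citet{Eichler}. The observation on revealing
variables is the rectangle property of two-party communication \citep{KN}, and
serves here as a density-free substitute for the district factorisation of
\citet{TP}. The passage from nodes to sets by intersection is due to \citet{PP}.

Section~\ref{bg} fixes notation, Section~\ref{model} states the results and
discusses their hypotheses, and Section~\ref{concl} concludes. The proofs are
given in Appendix~\ref{proofs}.

\section{Background}\label{bg}

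\subsection{Probabilistic Graphs}

We consider graphs $\G$ on a finite node set $V$ with undirected ($-$), directed
($\to$) and bidirected ($\leftrightarrow$) edges, and write $i$ for $\{i\}$. A
path is \emph{semi-directed} if each of its edges is undirected or is directed
forwards. For $A\subseteq V$, the set $\pa(A)$ consists of the nodes outside $A$
with a directed edge into $A$, and $\ant(A)$ consists of those with a
semi-directed path to $A$. A set $W$ is \emph{anterior} if $\ant(W)=\emptyset$;
equivalently, if $v\in W$ whenever $v\to w$ or $v-w$ for some $w\in W$. The
\emph{chain components} are the connected components formed by the undirected
edges.

\begin{definition}[Anterial graph]
A graph is \emph{anterial} if it has no semi-directed path from $i$ to $j$
whenever $j\to i$ or $j\leftrightarrow i$.
\end{definition}

A \emph{walk} may repeat nodes and edges. Its \emph{sections} are its maximal
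undirected subwalks, which may be single nodes. A section is a \emph{collider} if
the walk has an arrowhead pointing into it from both sides. In particular, the
sections at the two ends are non-colliders.

\begin{definition}[Separation; {\citealp[Section~3.2]{LS}}]
A walk is \emph{connecting} given $C$ if its collider sections all meet $C$ and
its other sections all avoid $C$. For disjoint $A,B,C\subseteq V$, we write
$A\perp_{\G}B\mid C$ if no walk from $A$ to $B$ is connecting given $C$.
\end{definition}

\subsection{Conditional Independence}

All random variables take values in standard Borel spaces, and all functions are
measurable. Let $X_V$ have law $P$, and abbreviate $X_A\ci X_B\mid X_C$ to
$A\ci B\mid C$. We call $P$ \emph{Markovian} to $\G$ if $A\perp_{\G}B\mid C$
always implies $A\ci B\mid C$. For disjoint $A,B\subseteq W\subseteq V$, we write
\[
[A,B]_W \qquad\text{for}\qquad A\ci B\mid W\setminus(A\cup B).
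\]
This statement is symmetric in $A$ and $B$, and holds if either is empty. For
disjoint $A,B,T\subseteq W$, the four familiar rules read as follows.
\begin{align*}
&\text{(Weak union)}
  & [A\cup T,B]_W &\ \Rightarrow\ [A,B]_W.\\
&\text{(Contraction)}
  & [A,B]_{W\setminus T}\text{ and }[T,B]_W &\ \Rightarrow\ [A\cup T,B]_W.\\
&\text{(Intersection)}
  & [A,B]_{W}\text{ and }[T,B]_W &\ \Rightarrow\ [A\cup T,B]_W.\\
&\text{(Composition)}
  & [A,B]_{W\setminus T}\text{ and }[T,B]_{W\setminus A}
  &\ \Rightarrow\ [A\cup T,B]_W.
\end{align*}
Every distribution obeys the first two, and a \emph{compositional graphoid} is
one that obeys all four. We need one more elementary fact
\citep[Section~4]{Dawid}: if $Y$ is a function of $(E,Z)$, then
\begin{equation}\label{reveal}
E\ci E'\mid Z \quad\Rightarrow\quad
Y\ci E'\mid Z \ \text{ and }\ E\ci E'\mid (Z,Y).
\end{equation}

\section{Structural Equilibrium Models with Confounding}\label{model}

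The next two definitions restate Definition~7 and Algorithm~1 of \citet{TSS}, the
latter in the conditional independence form of their Remark~3.

\begin{definition}[Structural equilibrium model]
Partition $V$ into an ordered list of \emph{parts}. A \emph{structural
equilibrium model} generates the variables part by part, through
\[
X_\tau=f_\tau(X_{\arg(\tau)},\epsilon_\tau).
\]
The set $\arg(\tau)$ of \emph{arguments} of $\tau$ lies in the union of the
earlier parts, and the errors $\epsilon_\tau$ may be dependent.
\end{definition}

Let $J^\tau(\cdot\mid x_{\arg(\tau)})$ be the law of
$f_\tau(x_{\arg(\tau)},\epsilon_\tau)$. Under this law, let
$J^\tau_i(\cdot\mid x_{\tau\setminus i};x_{\arg(\tau)})$ be the conditional
distribution of coordinate $i\in\tau$ given the other coordinates.

\begin{definition}[Corresponding graph]\label{graph}
The graph $\G$ of the model has the following edges.
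\begin{enumerate}
\item Let $i\in\tau$ and $j\in(\tau\cup\arg(\tau))\setminus i$. Unless $J^\tau_i$
has a version that does not depend on $x_j$, there is an edge $j-i$ if
$j\in\tau$, and an edge $j\to i$ if $j\in\arg(\tau)$.
\item If two parts have dependent errors, then each node of one is joined to each
node of the other by a bidirected edge.
\end{enumerate}
\end{definition}

Three conventions are in force throughout.
\begin{itemize}
\item[(M1)] The parts are the chain components of $\G$.
\item[(M2)] Two disjoint families of parts with no bidirected edge between them
have independent error vectors.
\item[(M3)] Every part satisfies $\arg(\tau)\subseteq\ant(\tau)$.
\end{itemize}

\begin{remark}[The conventions are those of the original theorem]
\citet{TSS} adopt (M1) in their Remark~4, and use the other two implicitly.
Convention (M2) belongs to the definition of a structural causal model in
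\citet[Section~2.5]{SS}, which their proof applies to the collapsed graph. As for
(M3), they write $\pa(\tau)$ for both the arguments and the parents of $\tau$,
and their proof regards $f_\tau$ as a function of the chain components containing
a parent of $\tau$. Either reading implies (M3). Examples~\ref{ex2} and~\ref{ex3}
show that the theorem is false without (M2) or without (M3). \erk
\end{remark}

\begin{theorem}[Markov property; {\citealp[Theorem~1]{TSS}}]\label{main}
Suppose that a structural equilibrium model has an anterial graph $\G$, and that
its distribution $P$ is a compositional graphoid. Then $P$ is Markovian to $\G$.
\end{theorem}

Since the directed edges are read from the laws $J^\tau$, an argument that
changes the value of $f_\tau$ but not its law is not a parent. Composition is
needed only to deal with such arguments.

\begin{theorem}[Markov property without composition]\label{nocomp}
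Suppose that $\arg(\tau)=\pa(\tau)$ for every part of a structural equilibrium
model, and that $P$ satisfies intersection. Then $P$ is Markovian to $\G$. Here
$\G$ need not be anterial, and two nodes may be joined by both a directed and a
bidirected edge.
\end{theorem}

\subsection{Examples}

These examples concern the hypotheses, and are not used in the proofs. A
\emph{sign} is a random variable with values in $\{-1,1\}$. In the first two
examples there are three singleton parts, and one variable is dependent on each
of the others, both marginally and given the third. Intersection and composition
then hold vacuously.

\begin{example}[Pairwise independence cannot replace (M2)]\label{ex2}
Let $\epsilon_1,\epsilon_2$ be independent uniform signs, and let
$\epsilon_3=\epsilon_1\epsilon_2$. Put $X_1=\epsilon_1$, $X_2=\epsilon_2$ and
$X_3=X_2+\epsilon_3$. The errors are pairwise independent, so the only edge is
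$2\to3$, and $1\perp_{\G}3$. However, $X_3=X_2(1+X_1)$ determines $X_1$.
\end{example}

\begin{example}[Convention (M3) is needed]\label{ex3}
Let the signs $(\epsilon_2,\epsilon_3)$ take the value $(s,t)$ with probability
$(3+s+st)/12$, and let $\epsilon_1$ be an independent uniform sign. Put
$X_1=\epsilon_1$, $X_2=X_1\epsilon_2$ and $X_3=X_2\epsilon_3$. As $\epsilon_3$ is
uniform and $\epsilon_2$ is not, the graph is $1\to2\leftrightarrow3$, and
$1\perp_{\G}3$. However, $P(x)=(3+x_1x_2+x_1x_3)/24$, so $X_1$ and $X_3$ are
dependent.
\end{example}

\begin{example}[Composition is needed under (M3) alone]
Take the parts $\{1,2\}$, $\{3\}$ and $\{4\}$. Let $(X_1,X_2)$ and
$(\xi,\eta,\epsilon_4)$ be independent vectors of signs with strictly positive
laws. Choose them so that $X_1$ and $X_2$ are dependent, $\xi$ is uniform, $\eta$
is not, and $\mathbb{E}(\xi\epsilon_4)\neq0$. With $\epsilon_3=(\xi,\eta)$, put
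$X_3=X_1\xi$ if $X_2=1$ and $X_3=\eta$ otherwise, and put $X_4=\epsilon_4$. The
graph is $1-2\to3\leftrightarrow4$, and (M1)--(M3) hold. Being strictly positive,
$P$ satisfies intersection. We have $1\perp_{\G}\{3,4\}\mid2$, but
$\mathbb{E}(X_3X_4\mid X_1,X_2=1)=X_1\mathbb{E}(\xi\epsilon_4)$ depends on $X_1$.
\end{example}

\section{Conclusion and Future Work}\label{concl}

The Markov property of structural equilibrium models follows by induction from a
local statement about a terminal chain component. \citet[Section~6]{TSS}
suggested that a local Markov property might allow the compositional graphoid
assumption to be weakened, and Theorem~\ref{nocomp} does this for composition. We
still use intersection, because Definition~\ref{graph} tests one pair of nodes at
a time. A natural next step is to define the graph through setwise properties of
the laws $J^\tau$, with a view to counterfactual models, where shared errors can
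make intersection fail.

\appendix
\section{Appendix and Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

A \emph{collider walk} is a walk whose inner nodes all lie in collider sections.
A single edge is a collider walk.

\begin{lemma}[Enlarging a separation]\label{enlarge}
Fix $C$, and let the pair $(A,B)$ be maximal under inclusion subject to
$A\perp_{\G}B\mid C$. Then $W=A\cup B\cup C$ is anterior, and no collider walk
within $W$ joins $A$ to $B$.
\end{lemma}

\begin{proof}
Suppose that $v\to w$ or $v-w$, with $v\notin W$ and $w\in W$. Since $v$ can be
added to neither $B$ nor $A$, there are connecting walks $\alpha$ from $A$ to $v$
and $\beta$ from $v$ to $B$. Their end sections at $v$ avoid $C$. We construct a
connecting walk from $A$ to $B$, which is a contradiction.

If $w\in B$, extend $\alpha$ by the edge to $w$; this creates no collider, as the
edge has no arrowhead at $v$. The case $w\in A$ is symmetric. If $w\in C$, follow
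$\alpha$ by $\beta$. This walk is connecting unless the section at the junction
is a collider, in which case we insert the detour $\langle v,w,v\rangle$ there.
If $v-w$, the section remains a collider and now meets $C$. If $v\to w$, it
splits into two non-colliders avoiding $C$, with the collider $w\in C$ between
them. Hence $W$ is anterior.

Now suppose that there is a collider walk within $W$ from $A$ to $B$, and take a
shortest one. It is not connecting, so one of its collider sections avoids $C$.
No edge joins $A$ to $B$, so this section lies entirely in one of them, say $A$.
Starting from the last node of the section gives a shorter collider walk from $A$
to $B$, a contradiction.
\end{proof}

Let $W$ be anterior. By (M1) and (M3), it is a union of parts and contains their
arguments. A part $\tau\subseteq W$ is \emph{terminal} if no directed edge leads
from $\tau$ into $W$. In that case $W\setminus\tau$ is anterior, so $\tau$
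contains no argument of a part in $W$. Directed edges respect the order of the
parts, so by following them within $W$ we reach a terminal part from any part.
The \emph{districts} of $W$ are the connected components formed by the undirected
and bidirected edges within $W$. For a district $D$, put $\bar D=D\cup\pa(D)$.

\begin{lemma}[Independencies from the model]\label{basic}
Let $\tau$ be a terminal part of an anterior set $W$, and let $D$ be its
district.
\begin{itemize}
\item[(a)] Suppose that $D=\tau$ and that $P$ satisfies intersection. If no edge
joins $S\subseteq\tau$ to $T\subseteq W\setminus S$, then $[S,T]_W$.
\item[(b)] If $T\subseteq W\setminus D$ contains no argument of a part in $D$,
then $[\tau,T]_W$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E$ and $E'$ be the error vectors of the two \emph{sides} $D$ and
$W\setminus D$. They are independent by (M2).

(a) Here $E=\epsilon_\tau$, and $X_{W\setminus\tau}$ is a function of $E'$. Thus
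$J^\tau$ is the conditional law of $X_\tau$ given $X_{W\setminus\tau}$, and so
$J^\tau_i$ is that of $X_i$ given $X_{W\setminus i}$. By Definition~\ref{graph},
$[i,j]_W$ holds for all $i\in S$ and $j\in T$. Repeated use of intersection gives
$[S,T]_W$.

(b) Put $R=W\setminus(\tau\cup T)$. If a part on one side has an argument on the
other side, then that argument lies in $R$: it is outside $\tau$ because $\tau$
is terminal, and outside $T$ by hypothesis. List the parts of $W$ in order as
$\sigma_1,\ldots,\sigma_m$, and let
$Z_k=X_{R\cap(\sigma_1\cup\cdots\cup\sigma_k)}$, with $Z_0$ constant.
Substituting recursively for the arguments on its own side, we see that
$X_{\sigma_k}$ is a function of $(E,Z_{k-1})$ if $\sigma_k\subseteq D$, and of
$(E',Z_{k-1})$ otherwise. By \eqref{reveal}, therefore, $E\ci E'\mid Z_{k-1}$
implies $E\ci E'\mid Z_k$, and we arrive at $E\ci E'\mid X_R$. Since $X_\tau$ is
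a function of $(E,X_R)$ and $X_T$ is a function of $(E',X_R)$, we obtain
$\tau\ci T\mid R$.
\end{proof}

\begin{lemma}[Local Markov property]\label{local}
Assume the hypotheses of Theorem~\ref{main}. Let $\tau$ be a terminal part of an
anterior set $W$, and let $D$ be its district. Then $[\tau,B]_W$ for every
$B\subseteq W\setminus\bar D$.
\end{lemma}

\begin{proof}
We use induction on $|W|$. If $D=\tau$, then no edge joins $\tau$ to $B$, and
Lemma~\ref{basic}(a) applies. Otherwise, bidirected edges join $\tau$ to another
part of $W$. From that part, follow directed edges to a terminal part $\sigma$.
Since $\G$ is anterial, $\sigma\neq\tau$. In $W\setminus\sigma$, the part $\tau$
is still terminal and its district lies in $D$, so induction gives
$[\tau,B\setminus\sigma]_{W\setminus\sigma}$.
\begin{itemize}
\item If $\sigma$ is outside $D$, then Lemma~\ref{basic}(b) gives
$[\tau,\sigma]_W$, as $\sigma$ is terminal. Contraction yields
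$[\tau,B\cup\sigma]_W$.
\item If $\sigma\subseteq D$, then $B\setminus\sigma=B$, and exchanging $\tau$
and $\sigma$ gives $[\sigma,B]_{W\setminus\tau}$ as well. Composition yields
$[\tau\cup\sigma,B]_W$.
\end{itemize}
In both cases, $[\tau,B]_W$ follows by weak union.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Every separation extends to a maximal one with the same conditioning set, and
conditional independence passes to subsets. By Lemma~\ref{enlarge}, it is thus
enough to prove $[A,B]_W$ whenever $W$ is anterior and no collider walk within
$W$ joins the disjoint sets $A,B\subseteq W$. We use induction on $|W|$, the case
$W=\emptyset$ being trivial.

Take a terminal part $\tau$, with district $D$. Put $K=\pa(\tau)$ if $D=\tau$,
and $K=\bar D$ otherwise. Any two nodes of $K$ are joined by a collider walk
within $W$. In the first case, it has the form $u\to i-\cdots-j\leftarrow v$ and
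passes through $\tau$. In the second case, $D$ is connected by its bidirected
edges alone, because these join whole parts; a node of $\pa(D)$ is attached at
either end by its directed edge into $D$. Hence $K$ cannot meet both $A$ and $B$,
and we may assume that $K\cap B=\emptyset$.

Now $B\setminus\tau$ avoids $\bar D$. The induction hypothesis and
Lemma~\ref{local} give, respectively,
\[
[A\setminus\tau,B\setminus\tau]_{W\setminus\tau}
\qquad\text{and}\qquad
[\tau,B\setminus\tau]_W .
\]
Contraction and weak union yield $[A,B\setminus\tau]_W$, and we are done unless
$B$ meets $\tau$. If it does, then $K\cap B=\emptyset$ forces $D=\tau$. As no
edge joins $A$ to $B$, Lemma~\ref{basic}(a) gives $[A,B\cap\tau]_W$, and
intersection yields $[A,B]_W$.
\end{proof}

\subsection{Proof of Theorem \ref{nocomp}}

\begin{proof}
Composition and the anterial assumption were used only to prove
Lemma~\ref{local}. If all arguments are parents, then the arguments of the parts
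in $D$ lie in $\bar D$, so the conclusion of Lemma~\ref{local} is a special case
of Lemma~\ref{basic}(b). The rest of the proof of Theorem~\ref{main} applies
unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dawid(1979)]{Dawid}
A.~P. Dawid. Conditional independence in statistical theory.
\emph{J. R. Stat. Soc. Ser. B}, 41:1--31, 1979.

\bibitem[Eichler(2011)]{Eichler}
M.~Eichler. A note on global Markov properties for mixed graphs.
arXiv:1107.3036, 2011.

\bibitem[Koster(1999)]{Koster}
J.~T.~A. Koster. On the validity of the Markov interpretation of path diagrams of
Gaussian structural equations systems with correlated errors.
\emph{Scand. J. Statist.}, 26:413--431, 1999.

\bibitem[Kushilevitz and Nisan(1997)]{KN}
E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem[Lauritzen and Sadeghi(2018)]{LS}
S.~Lauritzen and K.~Sadeghi. Unifying Markov properties for graphical models.
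\emph{Ann. Statist.}, 46:2251--2278, 2018.

\bibitem[Lauritzen et~al.(1990)]{LDLL}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer. Independence
properties of directed Markov fields. \emph{Networks}, 20:491--505, 1990.

\bibitem[Pearl and Paz(1987)]{PP}
J.~Pearl and A.~Paz. Graphoids: a graph-based logic for reasoning about relevance
relations. In \emph{Advances in Artificial Intelligence II}. North-Holland, 1987.

\bibitem[Richardson(2003)]{R03}
T.~Richardson. Markov properties for acyclic directed mixed graphs.
\emph{Scand. J. Statist.}, 30:145--157, 2003.

\bibitem[Sadeghi and Soo(2022)]{SS}
K.~Sadeghi and T.~Soo. Conditions and assumptions for constraint-based causal
structure learning. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2103.13521.

\bibitem[Teh et~al.(2026)]{TSS}
K.~Z. Teh, K.~Sadeghi, and T.~Soo. Interpretable causal graphical models for
equilibrium systems with confounding. arXiv:2603.24859, 2026.

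\bibitem[Tian and Pearl(2002)]{TP}
J.~Tian and J.~Pearl. A general identification condition for causal effects.
In \emph{Proceedings of AAAI}, pages 567--573, 2002.

\bibitem[Zhao(2025)]{Zhao}
Q.~Zhao. On statistical and causal models associated with acyclic directed mixed
graphs. arXiv:2501.03048, 2025.

\end{thebibliography}

\end{document}
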